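\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Finite-Sample Trajectory Recovery\\
for Linear Recursive Feature Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear recursive feature machine repeatedly fits a ridge predictor and rebuilds its features from that predictor. Cheng, Kiani, Lu, and Radhakrishnan proved that, for isotropic inputs and a low-rank teacher, the empirical iterates stay within a constant multiple of the moment error of the population iterates for all time. We give a short proof of their theorem, including its rank-explicit form. The main observation is that the feature update is nonexpansive in a weighted Frobenius norm, which follows by expanding two squares. This replaces the block norm, the Jacobian and fixed-point analysis, the Taylor remainders, and the compactness argument of the original proof. The same argument gives uniform trajectory recovery for non-isotropic inputs.
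\end{abstract}

\section{Introduction}
\label{sec:intro}

A feature-learning algorithm uses its current predictor to decide which input directions deserve more weight. Recursive feature machines (RFMs) do this explicitly, by rescaling the inputs with the average gradient outer product of the predictor and then fitting again \citep{rbpb2024}. Their linear version, lin-RFM \citep{rbd2025}, is simple enough that one can hope to follow the whole course of training.

\citet{cheng2026} did so for ridge-regularized lin-RFM in multi-output regression. One sample drives every step, so its error could build up over time. Their main theorem rules this out: the empirical trajectory stays uniformly close to the population trajectory, with constants that do not depend on the dimension. The proof linearizes the update. It develops a block norm adapted to the teacher, computes the Jacobian entry by entry, shows contraction at the fixed point, obtains a burn-in time by compactness, and bounds the Taylor remainder in the block norm.

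We ask two questions about this result:
\begin{enumerate}[leftmargin=2em]
\item \textbf{Mechanism:} \emph{Is there a direct inequality that explains why errors do not build up?}
\item \textbf{Scope:} \emph{Does stability depend on the inputs being isotropic?}
\end{enumerate}

\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=2em]
\item \textbf{A short proof of trajectory recovery.}
We reprove the theorem of \citet{cheng2026}, stated below as Theorem~\ref{thm:main}, together with their sharper form in which the rank $r$ enters only through a factor $\sqrt r$. The proof consists of a trace inequality (Proposition~\ref{prop:polar}), a scalar estimate (Proposition~\ref{prop:population}), a one-step perturbation bound (Lemma~\ref{lem:onestep}), and one induction. It differentiates no matrix function, uses no fixed point or burn-in time, and needs only elementary linear algebra and the mean value theorem.

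\item \textbf{Non-isotropic covariance.}
Theorem~\ref{thm:aniso} extends uniform recovery to every positive-definite covariance, whether or not it commutes with the teacher's Gram matrix. This answers part of the first question in the discussion of \citet{cheng2026}.
\end{enumerate}

Theorem~\ref{thm:main} and Corollary~\ref{cor:subg} are due to \citet{cheng2026}. From their proof we keep the squared feature matrix as the state variable, the diagonal form of the population path, the one-step perturbation bound, and the use of induction to keep the error small. What is new is the estimate of how an existing error propagates, which occupies most of their argument.

\paragraph{Relation to adjacent theory.}
Lin-RFM is a form of matrix iteratively reweighted least squares (IRLS) \citep{fornasier2011,mohan2012,lai2013}. This was shown by \citet{rbd2025} for interpolation and by \citet{cheng2026} for ridge regression. \citet{kummerle2026} recently proved linear rates for constrained nuclear-norm IRLS under a null space property. Those rates describe one trajectory approaching its target, whereas the problem here is to compare two trajectories driven by different data.

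Our main inequality comes from the extremal property of the polar decomposition \citep{fan1955}. That property also solves the orthogonal Procrustes problem \citep{schonemann1966} and underlies the Bures--Wasserstein distance \citep{bhatia2019}. The closest unweighted statement is the inequality of \citet{araki1981}; see Remark~\ref{rem:procrustes}. For the scalar estimate we use the familiar device of measuring contraction on a logarithmic scale \citep{thompson1963}.

\paragraph{Organization.}
Section~\ref{sec:algorithm} fixes notation. Sections~\ref{sec:polar} and~\ref{sec:population} prove the trace inequality and the scalar estimate. Section~\ref{sec:recovery} states the recovery results. Appendix~\ref{app:main} completes the proof of the main theorem, and Appendix~\ref{app:aniso} treats non-isotropic inputs.

\section{Regularized lin-RFM}
\label{sec:algorithm}

Given pairs $(x_i,y_i)\in\R^d\times\R^p$, $1\le i\le n$, form the moments
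\[
S_n:=\frac1n\sum_{i=1}^n x_ix_i^\top,
\qquad
E_n:=\frac1n\sum_{i=1}^n y_ix_i^\top .
\]
For parameters $\lambda,\epsilon>0$, the feature matrices $B_t$ and predictors $F_t$ are defined by
\begin{equation}
\boxed{\;
B_0=I,\qquad
F_t=E_nB_t(B_tS_nB_t+\lambda I)^{-1}B_t,\qquad
B_{t+1}=(F_t^\top F_t+\epsilon I)^{1/4}.\;}
\label{eq:recursion}
\end{equation}
In the teacher model $y=Ex+\xi$, with $\E[xx^\top]=I$ and $\E[\xi\mid x]=0$, the population moments are $(I,E)$. Running \eqref{eq:recursion} with these in place of $(S_n,E_n)$ gives the population path $(\bar B_t,\bar F_t)$.

\paragraph{The two half-steps.}
Put $H_t:=B_t^2$ and $\bar H_t:=\bar B_t^2$. For $H\succ0$ and $F\in\R^{p\times d}$, let
\[
\Phi_n(H):=E_n(S_n+\lambda H^{-1})^{-1},\qquad
\Phi(H):=E(I+\lambda H^{-1})^{-1},\qquad
|F|_\epsilon:=(F^\top F+\epsilon I)^{1/2}.
\]
The two paths then read
\[
F_t=\Phi_n(H_t),\quad H_{t+1}=|F_t|_\epsilon,
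\qquad\qquad
\bar F_t=\Phi(\bar H_t),\quad \bar H_{t+1}=|\bar F_t|_\epsilon .
\]
In particular, $H_t,\bar H_t\succeq mI$ for every $t$, where $m:=\min\{1,\sqrt\epsilon\}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and freely use $\|XYZ\|_F\le\|X\|\,\|Y\|_F\,\|Z\|$.

\section{Nonexpansiveness of the feature update}
\label{sec:polar}

The following inequality requires neither closeness nor commutativity of the matrices involved.

\begin{proposition}[Weighted nonexpansiveness]
\label{prop:polar}
Let $F,G\in\R^{p\times d}$, $H:=|F|_\epsilon$, and $K:=|G|_\epsilon$. Then
\[
\|(H-K)K^{-1/2}\|_F\le\|(F-G)K^{-1/2}\|_F .
\]
\end{proposition}

\begin{proof}
Take the polar decompositions
\[
\begin{pmatrix}F\\ \sqrt\epsilon\,I\end{pmatrix}=UH,
\qquad
\begin{pmatrix}G\\ \sqrt\epsilon\,I\end{pmatrix}=VK,
\qquad U^\top U=V^\top V=I .
\]
The matrix $UH-VK$ is $F-G$ padded with zeros. Expanding the squares gives
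\begin{align}
\|(H-K)K^{-1/2}\|_F^2&=\tr(K^{-1}H^2)+\tr K-2\tr H,
\label{eq:square}\\
\|(F-G)K^{-1/2}\|_F^2&=\tr(K^{-1}H^2)+\tr K-2\tr(V^\top UH).
\notag
\end{align}
Since $\|V^\top U\|\le1$ and $H\succ0$, we have $\tr(V^\top UH)\le\tr H$.
\end{proof}

\begin{remark}[Connection to the Procrustes problem]
\label{rem:procrustes}
The proof is the Procrustes calculation for the pair $HK^{-1/2}$ and $K^{1/2}$: the weight makes the identity their best orthogonal alignment. Without a weight, the Araki--Yamagami inequality gives $\|H-K\|_F\le\sqrt2\,\|F-G\|_F$. Our argument could not absorb a factor $\sqrt2$ at every step, because its contraction factor $q$ below can be arbitrarily close to one.
\end{remark}

\section{Finite-time population dynamics}
\label{sec:population}

We will apply Proposition~\ref{prop:polar} with $G=\bar F_t$, so that the weight is $\bar B_{t+1}^{-1}$. This weight changes with time. The next proposition bounds the total cost of these changes, and also bounds a factor that arises in the ridge step. Assume $\|E\|\le M_E$ and set
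\[
M:=\max\Bigl\{1,\sqrt{M_E^2+\epsilon}\Bigr\},\qquad
q:=\frac{\lambda}{\lambda+m}<1,\qquad
\theta_t:=(M/m)^{q^t}\ge1 .
\]
The product $\Theta:=\prod_{t\ge0}\theta_t=(M/m)^{1/(1-q)}$ is finite.

\begin{proposition}[Slow variation of the population path]
\label{prop:population}
For all $t\ge0$, we have $\bar H_t\preceq MI$ and
\begin{equation}
\|\bar B_t\bar B_{t+1}^{-1}\|\le\theta_t,
\qquad
\|E(\bar H_t+\lambda I)^{-1}\|\le\theta_t .
\label{eq:theta}
\end{equation}
\end{proposition}

\begin{proof}
By induction, every $\bar H_t$ is diagonal in a fixed orthonormal eigenbasis of $E^\top E$. The entry $h_t$ belonging to an eigenvalue $\mu\in[0,M_E^2]$ satisfies
\[
h_0=1,\qquad h_{t+1}=\phi(h_t),\qquad
\phi(h):=\Bigl(\epsilon+\frac{\mu h^2}{(h+\lambda)^2}\Bigr)^{1/2},
\]
so $h_t\in[m,M]$. On this interval,
\[
\frac{d\log\phi(h)}{d\log h}
=\frac{\phi(h)^2-\epsilon}{\phi(h)^2}\cdot\frac{\lambda}{h+\lambda}\in[0,q].
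\]
The mean value theorem gives $|\log(h_{t+1}/h_t)|\le q^t\,|\log(h_1/h_0)|\le\log\theta_t$. Hence
\[
\sqrt{\frac{h_t}{h_{t+1}}}\le\theta_t,
\qquad
\frac{\sqrt\mu}{h_t+\lambda}\le\frac{\phi(h_t)}{h_t}=\frac{h_{t+1}}{h_t}\le\theta_t .
\]
The maxima of the two left sides over the eigenvalues $\mu$ are the two norms in \eqref{eq:theta}.
\end{proof}

\section{Finite-sample trajectory recovery}
\label{sec:recovery}

Let $\Delta_n:=\|S_n-I\|+\|E_n-E\|$ denote the error in the moments.

\begin{theorem}[Uniform stability; \citealp{cheng2026}]
\label{thm:main}
Suppose $\rank(E)\le r_0$ and $\|E\|\le M_E$. For some $c,C>0$ determined by $(r_0,M_E,\lambda,\epsilon)$ alone, $\Delta_n\le c$ implies
\begin{equation}
\sup_{t\ge0}\max\bigl\{\|B_t-\bar B_t\|,\ \|F_t-\bar F_t\|\bigr\}\le C\Delta_n .
\label{eq:main}
\end{equation}
\end{theorem}

\paragraph{From nonexpansiveness to stability.}
In the weighted Frobenius norm, the feature update does not increase the error. The ridge step and the change of weight together multiply a small error by at most about $q\theta_t^2$. Since $q<1$ and the $\theta_t$ have a finite product, old errors are forgotten geometrically. The remaining obstacle is that sampling error can have full rank, so its Frobenius norm can be of order $\sqrt d\,\Delta_n$. We therefore leave the newest sampling error in operator norm for one step. The next ridge fit multiplies it by $E$, after which its Frobenius norm is $O(\|E\|_F\Delta_n)$. Appendix~\ref{app:main} carries this out.

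\medskip
Covariance concentration turns the theorem into a sample-size bound. Call a centered random vector $z$ $K$-sub-Gaussian if $\E\exp(\langle u,z\rangle^2/K^2)\le2$ for all unit vectors $u$.

\begin{corollary}[Sample complexity; \citealp{cheng2026}]
\label{cor:subg}
Let $p=d$, let $E$ be as in Theorem~\ref{thm:main}, and let $y_i=Ex_i+\sigma z_i$ with $\sigma\ge0$. Suppose all the vectors $x_i,z_i$ are independent, centered, isotropic, and $K$-sub-Gaussian. There are $C_0,C>0$, determined by $(r_0,M_E,\lambda,\epsilon,K,\sigma)$, with the following property. For $\eta\in(0,1)$ and $n\ge C_0(d+\log(1/\eta))$, with probability at least $1-\eta$, both $\Delta_n$ and the left side of \eqref{eq:main} are at most
\[
C\sqrt{\frac{d+\log(1/\eta)}{n}} .
\]
\end{corollary}

\paragraph{Non-isotropic covariance.}
If $\E[xx^\top]=\Sigma$, the population moments are $\Sigma$ and $E_\infty:=E\Sigma$. The population iterates may now rotate, but Proposition~\ref{prop:polar} does not depend on a choice of basis.

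\begin{theorem}[Uniform stability for general covariance]
\label{thm:aniso}
Suppose $\Sigma\succeq aI$ with $a>0$, and $\|E_\infty\|_F\le R$. Define $(\bar B_t,\bar F_t)$ by \eqref{eq:recursion} with the moments $(\Sigma,E_\infty)$, and let $\Delta_n:=\|S_n-\Sigma\|+\|E_n-E_\infty\|$. For some $c,C>0$ determined by $(a,R,\lambda,\epsilon)$ alone, $\Delta_n\le c$ implies \eqref{eq:main}.
\end{theorem}

For a teacher as in Theorem~\ref{thm:main}, one can take $R=\sqrt{r_0}\,M_E\|\Sigma\|$. The proof is in Appendix~\ref{app:aniso}.

\section{Discussion}

The stability of regularized lin-RFM can be read off from its two half-steps once errors are weighted by the population features. Our proof leaves two quantitative questions.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Size of the constants.}
All constants are explicit, but $\Theta=(M/m)^{1+\lambda/m}$ is very large when $\sqrt\epsilon\ll\lambda$. Our bound also contains $\|E\|_F$, because Proposition~\ref{prop:polar} is a trace inequality. We do not claim that either dependence is necessary. What is the best dependence on $\epsilon$ and on the teacher?

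\item \textbf{Covariance spectrum and alignment.}
The contraction factor behind Theorem~\ref{thm:aniso} uses only the smallest eigenvalue of $\Sigma$. \citet{cheng2026} also ask for bounds that reflect the whole spectrum and its alignment with $E^\top E$. That part of their question is not settled here.
\end{enumerate}

\appendix

\section{Proofs for uniform stability}
\label{app:main}

We establish a version of Theorem~\ref{thm:main} in which the Frobenius norm of the teacher takes the place of its rank.

\begin{theorem}[Stability without a rank assumption]
\label{thm:general}
Suppose $\|E\|\le M_E$, and put $\delta:=(1+\|E\|_F)\Delta_n$. For some $c,C>0$ determined by $(M_E,\lambda,\epsilon)$ alone,
\[
\delta\le c
\quad\Longrightarrow\quad
\sup_{t\ge0}\max\bigl\{\|B_t-\bar B_t\|,\ \|F_t-\bar F_t\|\bigr\}\le C\delta .
\]
\end{theorem}

\paragraph{Relation to the main theorem.}
If $\rank(E)\le r$ with $r\ge1$, then $\delta\le(1+M_E)\sqrt r\,\Delta_n$. After adjusting the constants, $\sqrt r\,\Delta_n\le c$ therefore implies a uniform error of at most $C\sqrt r\,\Delta_n$, with $c,C$ independent of $r$. This is the rank-explicit theorem in Appendix~A of \citet{cheng2026}. Taking $r=r_0$ gives Theorem~\ref{thm:main}.

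\paragraph{Roadmap.}
Section~\ref{sub:onestep} bounds the error created in one step. Section~\ref{sub:recursion} propagates it with Propositions~\ref{prop:polar} and~\ref{prop:population}, which proves Theorem~\ref{thm:general}. Section~\ref{sub:conc} deduces the corollary. The constants $C_1,\dots,C_4$ depend only on $(M_E,\lambda,\epsilon)$.

\subsection{One-step perturbation}
\label{sub:onestep}

Part (i) below is classical \citep{vanhemmen1980}, and both parts have counterparts in \citet{cheng2026}.

\begin{lemma}[One-step bounds]
\label{lem:onestep}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $P,Q\succeq bI$ with $b>0$, then $\|P-Q\|\le\|P^2-Q^2\|/(2b)$.
\item If $\Delta_n\le1/2$, then for all $H\succ0$,
\[
\|\Phi_n(H)-\Phi(H)\|\le C_1\Delta_n,
\qquad
\bigl\|\,|\Phi_n(H)|_\epsilon-|\Phi(H)|_\epsilon\bigr\|\le C_1\Delta_n .
\]
\end{enumerate}
\end{lemma}

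\begin{proof}
(i) Choose a unit vector $v$ with $(P-Q)v=\nu v$ and $|\nu|=\|P-Q\|$. Since $P^2-Q^2=P(P-Q)+(P-Q)Q$, we have $|v^\top(P^2-Q^2)v|=|\nu|\,v^\top(P+Q)v\ge2b|\nu|$.

(ii) Write $F:=\Phi_n(H)$ and $G:=\Phi(H)$. By definition,
\begin{equation}
(F-G)(S_n+\lambda H^{-1})=(E_n-E)-G(S_n-I).
\label{eq:moment}
\end{equation}
As $S_n+\lambda H^{-1}\succeq I/2$ and $\|G\|\le M_E$, this gives $\|F-G\|\le2(1+M_E)\Delta_n$, and so $\|F\|\le2M_E+1$. By (i),
\[
\bigl\|\,|F|_\epsilon-|G|_\epsilon\bigr\|
\le\frac{\|F^\top F-G^\top G\|}{2m}
\le\frac{3M_E+1}{2m}\,\|F-G\| .\qedhere
\]
\end{proof}

\subsection{The error recursion}
\label{sub:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Assume $\Delta_n\le1/2$. Let $Z_0:=I$, and let $Z_{t+1}:=|\Phi(H_t)|_\epsilon$ be the result of one population step from the empirical iterate $H_t$. Define
\[
D_t:=H_t-\bar H_t,
\qquad
e_t:=\|(Z_t-\bar H_t)\bar B_t^{-1}\|_F .
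\]
Then $e_0=0$. Lemma~\ref{lem:onestep}(ii) and $\|\bar B_t\|\le\sqrt M$ give
\begin{equation}
\|H_t-Z_t\|\le C_1\Delta_n,
\qquad
\|D_t\|\le C_1\Delta_n+\sqrt M\,e_t .
\label{eq:D}
\end{equation}

\emph{Ridge step.}
Let $W_t:=E(H_t+\lambda I)^{-1}$. Since $\Phi(H)=E-\lambda E(H+\lambda I)^{-1}$, the resolvent identity gives
\begin{equation}
\Phi(H_t)-\bar F_t=W_tD_t\cdot\lambda(\bar H_t+\lambda I)^{-1}.
\label{eq:ridge}
\end{equation}
The last factor has norm at most $q$ and commutes with $\bar B_t$. Clearly $\|W_t\|_F\le\|E\|_F/\lambda$. Also
\[
\|W_t\|=\bigl\|E(\bar H_t+\lambda I)^{-1}\bigl[I-D_t(H_t+\lambda I)^{-1}\bigr]\bigr\|
\le\theta_t\bigl(1+\|D_t\|/\lambda\bigr)
\]
by \eqref{eq:theta}.

\emph{Feature step.}
Apply Proposition~\ref{prop:polar} with $F=\Phi(H_t)$ and $G=\bar F_t$. Then use, in turn, \eqref{eq:theta}, \eqref{eq:ridge}, and the splitting $D_t=(Z_t-\bar H_t)+(H_t-Z_t)$:
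\begin{equation}
\begin{aligned}
e_{t+1}
&\le\|(\Phi(H_t)-\bar F_t)\bar B_{t+1}^{-1}\|_F\\
&\le\theta_t\,\|(\Phi(H_t)-\bar F_t)\bar B_t^{-1}\|_F\\
&\le q\theta_t\,\|W_tD_t\bar B_t^{-1}\|_F\\
&\le q\theta_t\bigl(\|W_t\|\,e_t+\|W_t\|_F\,\|H_t-Z_t\|/\sqrt m\bigr).
\end{aligned}
\label{eq:chain}
\end{equation}
Insert \eqref{eq:D} and the two bounds on $W_t$. With $C_2:=C_1/(\lambda\sqrt m)$, we obtain
\begin{equation}
e_{t+1}\le\theta_t^2\Bigl(\frac{\lambda+\|D_t\|}{\lambda+m}\,e_t+C_2\delta\Bigr)
\qquad\text{for all }t\ge0 .
\label{eq:error}
\end{equation}

\emph{Induction.}
Set
\[
\rho:=\frac{\lambda+m/2}{\lambda+m}<1,\qquad
C_3:=\frac{C_2}{1-\rho},\qquad
C_4:=C_1+\sqrt M\,\Theta^2C_3,\qquad
c:=\min\Bigl\{\frac12,\frac{m}{2C_4}\Bigr\},
\]
and suppose $\delta\le c$. We claim that $e_t\le C_3\delta\prod_{s<t}\theta_s^2$ for all $t$. This holds at $t=0$. If it holds at $t$, then \eqref{eq:D} gives $\|D_t\|\le C_4\delta\le m/2$, so \eqref{eq:error} gives
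\[
e_{t+1}\le(\rho C_3+C_2)\,\delta\prod_{s\le t}\theta_s^2=C_3\delta\prod_{s\le t}\theta_s^2 .
\]
This proves the claim, and with it $\|D_t\|\le C_4\delta$ for all $t$. Finally, Lemma~\ref{lem:onestep} and \eqref{eq:ridge} yield
\[
\|B_t-\bar B_t\|\le\frac{\|D_t\|}{2\sqrt m},
\qquad
\|F_t-\bar F_t\|\le C_1\Delta_n+\frac{M_E}{\lambda}\,\|D_t\| .\qedhere
\]
\end{proof}

\subsection{Sub-Gaussian concentration}
\label{sub:conc}

This step follows \citet{cheng2026}. We use the following covariance bound \citep[Theorem~4.6.1]{vershynin2018}. If $w_1,\dots,w_n\in\R^k$ are independent, centered, isotropic, and $K$-sub-Gaussian, then with probability at least $1-\eta$,
\[
\Bigl\|\frac1n\sum_{i=1}^nw_iw_i^\top-I\Bigr\|\le C_K\max\{\alpha,\alpha^2\},
\qquad
\alpha:=\sqrt{\frac{k+\log(2/\eta)}{n}},
\]
where $C_K$ depends only on $K$.

\begin{proof}[Proof of Corollary~\ref{cor:subg}]
The vectors $w_i:=(x_i,z_i)\in\R^{2d}$ are independent, centered, isotropic, and $2K$-sub-Gaussian. Both $S_n-I$ and $N_n:=n^{-1}\sum_iz_ix_i^\top$ are blocks of $n^{-1}\sum_iw_iw_i^\top-I$, and $E_n-E=E(S_n-I)+\sigma N_n$. With probability at least $1-\eta$, we thus have $\Delta_n\le(1+M_E+\sigma)C_{2K}\max\{\alpha,\alpha^2\}$, where $k=2d$. For $C_0$ large enough, $\alpha\le1$ and this bound is below the threshold $c$ of Theorem~\ref{thm:main}, which then gives the result.
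\end{proof}

\section{Proof for non-isotropic covariance}
\label{app:aniso}

The only new ingredient is a replacement for Proposition~\ref{prop:population}. We obtain it from the standard linear-convergence argument for quadratic majorization of a strongly convex function; compare \citet{voss1980}.

\begin{proof}[Proof of Theorem~\ref{thm:aniso}]
In this proof,
\[
\Phi(H):=E_\infty(\Sigma+\lambda H^{-1})^{-1},\qquad
q:=\frac{\lambda}{\lambda+am},\qquad
M:=\max\Bigl\{1,\sqrt{R^2/a^2+\epsilon}\Bigr\},
\]
and $C$ denotes constants depending only on $(a,R,\lambda,\epsilon)$. We have $\|\Phi(H)\|_F\le R/a$, so $\bar H_t\preceq MI$. Identity \eqref{eq:moment} holds with $(\Sigma,E_\infty)$ in place of $(I,E)$. Hence Lemma~\ref{lem:onestep}(ii) holds for $\Delta_n\le a/2$, and so does \eqref{eq:D}, with $Z_t,D_t,e_t$ defined as before.

\emph{Population increments.}
Let
\[
J(F):=\tfrac12\tr(F\Sigma F^\top)-\tr(E_\infty F^\top)+\lambda\tr|F|_\epsilon,
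\qquad
g_t:=J(\bar F_t)-\min J .
\]
The function $\tr|F|_\epsilon$ has gradient $F|F|_\epsilon^{-1}$. It is convex, being the nuclear norm of the stacked matrix in the proof of Proposition~\ref{prop:polar}. Therefore $J(F+Y)\ge J(F)+\tr(\nabla J(F)Y^\top)+\frac12\tr(Y\Sigma Y^\top)$, and minimizing over $Y$ gives
\begin{equation}
g_t\le\tfrac12\|\nabla J(\bar F_t)\Sigma^{-1/2}\|_F^2 .
\label{eq:gap}
\end{equation}
In particular $g_0\le C$, because $\nabla J(\bar F_0)=\lambda\bar F_0(\bar H_1^{-1}-I)$.

Fix $t$ and put $P:=\Sigma+\lambda\bar H_{t+1}^{-1}$ and $X:=\bar F_t-\bar F_{t+1}$. Then $\bar F_{t+1}P=E_\infty$ and $\nabla J(\bar F_t)=XP$. The nonnegativity of \eqref{eq:square}, with $K=\bar H_{t+1}$, shows that
\[
J(F)\le\tfrac12\tr(FPF^\top)-\tr(E_\infty F^\top)+\tfrac\lambda2\tr(K+\epsilon K^{-1}),
\]
with equality at $F=\bar F_t$. The right side is minimized at $\bar F_{t+1}$. Consequently,
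\[
g_t-g_{t+1}\ge\tfrac12\tr(XPX^\top)\ge(1-q)\,g_t ,
\]
where the second inequality uses \eqref{eq:gap} and $(1-q)P\preceq\Sigma$. Thus $g_{t+1}\le qg_t$ and $\frac a2\|X\|_F^2\le g_t\le Cq^t$. Lemma~\ref{lem:onestep}(i) and the boundedness of the iterates now give $\|\bar H_{t+1}-\bar H_t\|\le Cq^{t/2}$.

Redefine $\theta_t:=1+\|\bar H_{t+1}-\bar H_t\|/m$, so that $\prod_t\theta_t\le C$. In place of \eqref{eq:theta} we have
\[
\|\bar B_t\bar B_{t+1}^{-1}\|=\|\bar B_{t+1}^{-1}\bar H_t\bar B_{t+1}^{-1}\|^{1/2}\le\theta_t,
\qquad
\|\bar F_t\bar H_t^{-1}\|\le\|\bar H_{t+1}\bar H_t^{-1}\|\le\theta_t ,
\]
the latter because $\bar F_t^\top\bar F_t\preceq\bar H_{t+1}^2$.

\emph{Error recursion.}
Let $W_t:=\Phi(H_t)H_t^{-1}=E_\infty(H_t\Sigma+\lambda I)^{-1}$, so that $\|W_t\|_F\le R/(am)$. The resolvent identity gives
\begin{align}
\Phi(H_t)-\bar F_t&=W_tD_t\bar B_t^{-1}\cdot\lambda(\bar B_t\Sigma\bar B_t+\lambda I)^{-1}\cdot\bar B_t,
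\label{eq:ridge2}\\
W_t&=\bar F_t\bar H_t^{-1}\bigl[I-D_t(H_t+\lambda\Sigma^{-1})^{-1}\bigr].
\notag
\end{align}
Here $\|\lambda(\bar B_t\Sigma\bar B_t+\lambda I)^{-1}\|\le q$ and $\|W_t\|\le\theta_t(1+\|D_t\|/m)$. Every line of \eqref{eq:chain} therefore remains valid, and
\[
e_{t+1}\le\theta_t^2\bigl(q(1+\|D_t\|/m)\,e_t+C\Delta_n\bigr).
\]
Repeat the induction of Section~\ref{sub:recursion} with $\Delta_n$ in place of $\delta$, the threshold $(1-q)m$ in place of $m/2$, and $\rho:=q(2-q)<1$. For a sufficiently small $c$, it shows that $\Delta_n\le c$ implies $\sup_t\|D_t\|\le C\Delta_n$. Lemma~\ref{lem:onestep} and \eqref{eq:ridge2} convert this into \eqref{eq:main}.
\end{proof}

\end{document}
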